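\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem*{theo*}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newtheorem*{ex*}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\renewcommand{\P}{\mathbb P}
\newcommand{\bF}{\mathbf F}
\newcommand{\ba}{\mathbf a}
\newcommand{\ca}{\mathcal A}
\newcommand{\cb}{\mathcal B}
\newcommand{\cc}{\mathcal C}
\newcommand{\ci}{\mathcal I}
\newcommand{\cl}{\mathcal L}
\newcommand{\cp}{\mathcal P}
\newcommand{\cq}{\mathcal Q}
\newcommand{\cs}{\mathcal S}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm i}

\title{Maximum free entropy of ordered operators with given marginals}
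\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix $d$ compactly supported distributions on the line. We maximize
Voiculescu's free entropy over the sequences $x_1\le\dots\le x_d$ of
self-adjoint operators having these spectral distributions. The maximum is
finite exactly when the marginals have finite logarithmic energy and the gaps
between consecutive quantile functions are log-integrable. The maximizer is
then unique. It is a free Markov chain, and a concave variational problem for
distribution functions determines its entropy and all its mixed moments. It is
also the limit of randomly rotated Hermitian matrices conditioned to be
ordered. No regularity or smallness is assumed. The proof combines the limit
shape of interlacing arrays with Schwinger--Dyson identities adapted to the
order constraint.
\end{abstract}

\maketitle

\section{Introduction}

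Random variables $X_1\le\dots\le X_d$ with cumulative distribution functions
(cdf) $\bF=(\bF_1,\dots,\bF_d)$ exist whenever $\bF_1\ge\dots\ge\bF_d$, but the
order forces them to be dependent. Butucea, Delmas, Dutfoy and Fischer
\cite{BDDF} found the least dependent choice in the sense of the Shannon entropy
$H$; see also \cite{AMZ} for $d=2$. Their answer rests on the functional
\[
\mathbb J(\bF)=\sum_{i=2}^d\int\big|\log(\bF_{i-1}-\bF_i)\big|\,d\bF_i .
\]
An ordered vector of finite entropy exists if and only if $\mathbb J(\bF)$ and
the $H(\bF_i)$ are finite. The maximizer is then unique, it is a Markov chain,
and its entropy is $d-1+\sum_iH(\bF_i)-\mathbb J(\bF)$.

In discrete terms, one takes $d$ diagonal matrices, conjugates them by random
permutations, and conditions them to be ordered. Here we replace the
permutations by Haar unitary matrices, and $A\le B$ means that $B-A$ is positive
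semidefinite. The limit object is then a noncommutative law, and Shannon entropy
becomes the free entropy $\chi$ of Voiculescu \cite{V94}. We ask the three
questions of \cite{BDDF}: when is the maximum finite, what is its value, and is
the maximizer unique?

The last question is the main difficulty. In several variables $\chi$ is not
concave, and the matrices with a given spectrum do not form a convex set. General
uniqueness results concern convex potentials \cite{GS}, small interactions
\cite{CGM} or generic potentials \cite{JLS}. Beyond these, the best understood
model is the one with the smooth weight $\exp(n\Tr AUBU^*)$, studied by Guionnet
and Zeitouni \cite{GZ}, Guionnet \cite{Gui}, and Belinschi, Guionnet and Huang
\cite{BGH}. The event $A\le UBU^*$ is a hard constraint on the extreme eigenvalue
of a sum. Guionnet and Ma\"ida \cite{GM} treat the deviations of that eigenvalue
away from the bulk, which is the opposite direction. Narayanan and Sheffield
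\cite{NS} obtain large deviations for the whole spectrum of the sum under
regularity assumptions. To our knowledge, the joint law under the order
constraint has not been determined before.

Two functionals appear in the answer. The first measures the horizontal gaps
between the cdf, where $\mathbb J$ measures the vertical ones:
\[
\mathbb K(\bF)=\sum_{i=2}^d\int_0^1
\big|\log\big(\bF_i^{-1}(s)-\bF_{i-1}^{-1}(s)\big)\big|\,ds .
\]
For the second, let $F\ge G$ be two cdf. An \emph{interpolation} from $F$ to $G$
is a family of cdf $\Phi=(\Phi_t,\,0\le t\le1)$ with $\Phi_0=F$, $\Phi_1=G$ and
$0\le\Phi_t-\Phi_{t'}\le t'-t$ for $t\le t'$. Let $\ci(F,G)$ be the set of
interpolations. With $\rho=\partial_x\Phi$ and $j=-\partial_t\Phi$, put
\begin{equation}\label{eq:S}
\cs(\Phi)=\int_0^1\!\!\int_\R\rho\,\log\frac{\sin(\pi j)}{\pi\rho}\,dx\,dt,
\qquad \ca(F,G)=\sup_{\Phi\in\ci(F,G)}\cs(\Phi).
\end{equation}
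The integrand is $0$ where $\rho=0$, and $\cs(\Phi)=-\infty$ unless $\Phi_t$ is
absolutely continuous for a.e.\ $t$. Thus $\cs(\Phi)$ is the mean Shannon entropy
of the $\Phi_t$ plus a flux term. For the linear interpolation $j=F-G$, and the
flux term has the form of $-\mathbb J$ with $\pi^{-1}\sin(\pi(F-G))$ in place of
$F-G$.

Write $\Sigma(F)=\iint\log|x-y|\,dF(x)dF(y)$ and
$c_0=\frac34+\frac12\log(2\pi)$. The following statement is proved as
Theorem~\ref{theo:main}.

\begin{theo*}
Let $d\ge2$ and let $\bF_1\ge\dots\ge\bF_d$ be compactly supported cdf.
\begin{itemize}
\item If $\Sigma(\bF_i)=-\infty$ for some $i$, or if $\mathbb K(\bF)=+\infty$,
then all operators $x_1\le\dots\le x_d$ with marginals $\bF$ have
$\chi(x_1,\dots,x_d)=-\infty$.
\item Otherwise, exactly one joint law $\tau_\bF$ of such operators maximizes
$\chi$, and
\begin{equation}\label{eq:value}
\chi(\tau_\bF)=dc_0-\frac{d-1}2+\frac{\Sigma(\bF_1)+\Sigma(\bF_d)}2
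+\sum_{i=2}^d\ca(\bF_{i-1},\bF_i)>-\infty .
\end{equation}
This law is a free Markov chain. It is the limit of independent Haar-rotated
matrices whose spectra discretize $\bF$, conditioned to be ordered.
\end{itemize}
\end{theo*}

The marginals may be singular and their supports may be disconnected. In contrast
with \cite{BDDF}, the value is given by a variational problem rather than in
closed form.

\begin{ex*}
Let $\bF_i$ be the free Poisson (Marchenko--Pastur) law of rate $i$. For ordered
operators with these marginals, the increments $x_1,x_2-x_1,\dots$ are
nonnegative with mean $1$. Among such variables, $\Sigma$ is largest for the free
Poisson law of rate $1$, where it equals $-1/2$, see \cite{HP}. Since $\chi$ is
subadditive, and additive for free variables, $\tau_\bF$ is the law of the free
Poisson process at times $1,\dots,d$, and $\chi(\tau_\bF)=d(c_0-1/2)$. For $d=2$,
the optimal $\Phi_t$ is free Poisson of rate $1+t$. One finds $\cs(\Phi)=-1/4$
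and $\Sigma(\bF_2)=0$, in agreement with \eqref{eq:value}.
\end{ex*}

To prove the theorem, we cut each increment into $n$ pieces of rank one. The
spectra of the partial sums form a uniformly distributed interlacing array, whose
limit shape maximizes $\cs$. The integrand of $\cs$ is the known surface tension
of the bead model \cite{Sun,ST,JP}, and the variational principle is of the type
of Cohn, Kenyon and Propp \cite{CKP}. We prove it because we need it for
arbitrary boundary data.

The limit shape carries only spectral information. To recover the mixed moments,
we use flows on the unitary group that preserve the order. They yield
Schwinger--Dyson identities, which express the effect of exchanging two letters
in a word through moments of lower degree. The same identities force the free
Markov property. Such identities use the liberation derivation of \cite{V99}, as
in \cite{CGM}, and the idea of reducing mixed moments by loop equations appears
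for the two-matrix model in Eynard and Orantin \cite{EO}.

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:mat} relates ordered
matrices to interlacing arrays and derives the Schwinger--Dyson identities.
Section~\ref{sec:interp} solves the variational problem, and
Section~\ref{sec:main} deduces the main theorem. The two longer proofs are in
Section~\ref{sec:proofs}, and Section~\ref{sec:over} lists the symbols.

\section{Notations and definitions}\label{sec:not}

\subsection{Cdf and spectra}
All cdf have compact support, and $F^{-1}(s)=\inf\{x;\,F(x)\ge s\}$. Lebesgue
measure is written $|\cdot|$. A \emph{spectrum} is a vector $a=(a_1<\dots<a_n)$
with $n\ge2$, and $\Delta(a)=\prod_{k<l}(a_l-a_k)$. Sequences may be indexed by
any infinite set of integers $n$, and we often omit this index. A sequence of
spectra \emph{converges} to $F$ if its entries are uniformly bounded and its
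empirical cdf converge weakly to $F$. Truncating the logarithm then gives
\begin{equation}\label{eq:vdm}
\limsup_n 2n^{-2}\log\Delta(a)\le\Sigma(F).
\end{equation}
The \emph{standard spectrum} of a continuous $F$ is
$a_k=n\int_{(k-1)/n}^{k/n}F^{-1}$. For this choice, Jensen's inequality gives the
matching lower bound, so $2n^{-2}\log\Delta(a)\to\Sigma(F)$.

\subsection{Ordered laws}
Let $x_1,\dots,x_d$ be self-adjoint elements of a von Neumann algebra with a
faithful normal tracial state $\tau$. Their \emph{law}, also written $\tau$, is
the functional $P\mapsto\tau(P(x_1,\dots,x_d))$ on noncommutative polynomials.
Under pointwise convergence, the laws of tuples of norm at most $R$ form a compact
metrizable space. A tuple $X$ of Hermitian $n\times n$ matrices has a law $\tau_X$
with respect to $\tr=n^{-1}\Tr$.

Let $\cl(\bF)$ be the set of laws for which $x_1\le\dots\le x_d$ and $x_i$ has cdf
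$\bF_i$. A law is a \emph{free Markov chain} if, for $2\le i\le d$, the algebras
$W^*(x_1,\dots,x_{i-1})$ and $W^*(x_{i-1},x_i)$ are free with amalgamation over
$W^*(x_{i-1})$. Such a law is determined by the laws of its consecutive pairs.

\subsection{Free entropy}
Give the Hermitian matrices the Euclidean structure $\Tr(XY)$. For
$R>\max\|x_i\|$,
\[
\chi(\tau)=\inf_{\mathcal O}\limsup_n\Big(n^{-2}\log
\big|\{X;\ \|X_i\|\le R,\ \tau_X\in\mathcal O\}\big|+\frac d2\log n\Big),
\]
where $\mathcal O$ ranges over the neighborhoods of $\tau$. By \cite{V94}, this
does not depend on $R$, it is invariant under linear changes of variables of
determinant one, and $\chi(x_1,\dots,x_d)\le\sum_i\chi(x_i)$. A single variable
with cdf $F$ has $\chi=\Sigma(F)+c_0$. In particular, if $\chi(\tau)>-\infty$,
then the distributions of $x_i$ and of $x_i-x_{i-1}$ have no atoms.

In the coordinates $X=U\operatorname{diag}(a)U^*$, Weyl's formula reads
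\begin{equation}\label{eq:weyl}
dX=w_n\,\Delta(a)^2\,da\,dU,\qquad n^{-2}\log w_n+\tfrac12\log n\to c_0,
\end{equation}
where $dU$ is the Haar probability measure on the unitary group.

\section{Ordered matrices with given spectra}\label{sec:mat}

\subsection{Interlacing arrays}
For two spectra $a,b$, let $\cp(a,b)\subset\R^{n(n-1)}$ be the polytope of arrays
$y=(y^k_l,\ 1\le l\le n,\ 0\le k\le n)$ such that
\[
y^0=a,\qquad y^n=b,\qquad y_l^k\le y_l^{k+1}\le y_{l+1}^k ,
\]
whenever the indices make sense. Let $A,B$ have spectra $a,b$ and put
$p(a,b)=\P(A\le UBU^*)$. Set $\gamma_n=\prod_{k<n}(k!)^2$, so that
$n^{-2}\log\gamma_n=\log n-\frac32+o(1)$.

\begin{lem}\label{lem:array}
We have $p(a,b)\Delta(a)\Delta(b)=\gamma_n|\cp(a,b)|$. Suppose that this is
positive, and condition on $D=UBU^*-A\ge0$. Let $P_k$ be the projection on the
first $k$ columns of an independent Haar unitary matrix $W$. Then the spectra of
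$A+D^{1/2}P_kD^{1/2}$, $0\le k\le n$, form a uniform point of $\cp(a,b)$.
\end{lem}

\begin{proof}
We recall the classical rank-one formula, see for instance \cite{FZ}. If $X$ has
spectrum $x$, the spectrum $y$ of $X+vv^*$ maps Lebesgue measure on $v\in\C^n$ to
the density $\pi^n\Delta(y)/\Delta(x)$ on $\{x_l\le y_l\le x_{l+1}\}$. Let $V$ be
the matrix with columns $v_1,\dots,v_n$. Under Lebesgue measure on $V$, the
spectra $y^k$ of $A+\sum_{l\le k}v_lv_l^*$ therefore have joint density
$\pi^{n^2}\Delta(y^n)/\Delta(a)$ on the interlacing arrays.

In polar coordinates $V=D^{1/2}W$, Lebesgue measure is a constant multiple of
$dD\,dW$ on $\{D>0\}$. The Laguerre integral
$\int_{D>0}e^{-\Tr D}dD=w_n\gamma_n$ shows that the constant is
$\pi^{n^2}/(w_n\gamma_n)$. Apply \eqref{eq:weyl} to $A+D$ and disintegrate with
respect to $y^n=b$. This proves both claims for a.e.\ $b$.

For any two spectra, $\det(UBU^*-A)$ is analytic in $U$ and is non-zero at some
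permutation matrix, so it is a.s.\ non-zero. Hence both sides, tested against a
continuous function of the array, are continuous in $b$.
\end{proof}

\begin{lem}\label{lem:lower}
If $a,b$ have entries in $[-R,R]$ and $a_l<b_l$ for all $l$, then
$p(a,b)\ge e^{-Cn^2}\prod_l(b_l-a_l)^n$, where $C$ depends only on $R$.
\end{lem}

\begin{proof}
By scaling take $R=1/2$. Let $A=\operatorname{diag}(a)$,
$B=\operatorname{diag}(b)$ and $E=B-A$. In the chart
$U=(1+\ii K)(1-\ii K)^{-1}$, Haar measure has density proportional to
$\det(1+K^2)^{-n}$. Take $K=E^{1/2}NE^{1/2}$ with $N$ Hermitian and
$\|N\|\le1/10$. Then $U=1+E^{1/2}TE^{1/2}$ with $T=2\ii N(1-\ii EN)^{-1}$ and
$\|T\|\le2/9$. Therefore
\[
UBU^*-A=E^{1/2}\big(1+TB+BT^*+TEBT^*\big)E^{1/2}\ge0 .
\]
The map $N\mapsto K$ has Jacobian $(\det E)^n$, and the density varies by a factor
at most $2^{n^2}$ on $\{\|K\|\le1\}$. So
$p(a,b)\ge2^{-n^2}(\det E)^n\,\P(\|K\|\le1/10)$. The last event contains
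$\{\|U-1\|\le1/10\}$, and $30^{2n^2}$ translates of this ball cover the group.
\end{proof}

Given spectra $\ba=(a^1,\dots,a^d)$, let
$X_i=U_i\operatorname{diag}(a^i)U_i^*$ with independent Haar matrices $U_i$. Let
$\P_\ba$ be the distribution of $X$ conditioned on $X_1\le\dots\le X_d$. By
unitary invariance, this event has probability $\prod_ip(a^{i-1},a^i)$. For the
same reason, under $\P_\ba$ and given $X_1,\dots,X_{i-1}$, the matrix $U_i$ is
Haar conditioned on $X_{i-1}\le X_i$. We also use the finite measure
\[
\Q_\ba(\Gamma)=\P(X\in\Gamma,\ X_1\le\dots\le X_d)\,
\prod_{i=2}^d\Delta(a^{i-1})\Delta(a^i).
\]
By Lemma~\ref{lem:array}, its total mass $\|\Q_\ba\|$ satisfies
\begin{equation}\label{eq:mass}
n^{-2}\log\|\Q_\ba\|=\sum_{i=2}^d
\Big(n^{-2}\log|n\cp(a^{i-1},a^i)|-\frac32\Big)+o(1),
\end{equation}
where $n\cp$ is the dilation of $\cp$ by $n$.

\subsection{Schwinger--Dyson identities}
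Fix $2\le i\le d$ and write $A=x_{i-1}$, $B=x_i$, $D=B-A$. For a word $K$ in the
letters $x_1,\dots,x_{i-1},D$, put
\[
L_\tau(K)=\sum_{K=K'DK''}\big(\tau(K')\tau(BK'')-\tau(K'B)\tau(K'')\big),
\]
where the sum is over the occurrences of $D$. Extend $L_\tau$ linearly.

\begin{defi}
A law $\tau$ satisfies the Schwinger--Dyson identities if $L_\tau(DMD)=0$ for
every $i$ and every polynomial $M$ in $x_1,\dots,x_{i-1},D$.
\end{defi}

The two outer letters of $DMD$ contribute $-\tau(M[A,D])$. For a word $M$, the
identity thus reads
\begin{equation}\label{eq:SD}
\tau(M[A,D])=\sum_{M=M'DM''}
\big(\tau(DM')\tau(BM''D)-\tau(DM'B)\tau(M''D)\big).
\end{equation}

\begin{lem}\label{lem:SD}
Fix $i$, $M$, $R$ and $\varepsilon>0$. There is $c>0$ such that
\[
\P_\ba\big(|L_{\tau_X}(DMD)|>\varepsilon\big)\le4e^{-cn^2}
\]
for all spectra $\ba$ in $[-R,R]$ with $\|\Q_\ba\|>0$.
\end{lem}

\begin{proof}
By linearity it suffices to obtain the bound $2e^{-cn^2}$ when $M^*=-M$. Then
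$K=DMD$ is anti-Hermitian. Fix $X_1,\dots,X_{i-1}$ and run the flow
$\dot U_i=KU_i$ on the unitary group. We have
\[
\dot D=[K,B]=DN+N^*D,\qquad N=MDB .
\]
Hence $D(t)=T(t)^*D(0)T(t)$, where $\dot T=TN$ and $T(0)=1$. So the flow preserves
the set $\{D\ge0\}$.

An orthonormal basis $(E_\alpha)$ of the anti-Hermitian matrices satisfies
$\sum_\alpha E_\alpha^*YE_\alpha=\Tr(Y)\,1$. For a word $K$ this gives
\[
\sum_\alpha\sum_{K=K'DK''}\Tr\big(E_\alpha^*K'[E_\alpha,B]K''\big)
=n^2L_{\tau_X}(K).
\]
Thus the divergence of the flow with respect to Haar measure is $n^2L$, where
$L=L_{\tau_X}(DMD)$. Now $L$ is a polynomial in normalized traces, so
$|\dot L|\le C$ with $C$ depending only on $M$ and $R$. In time
$\varepsilon/(2C)$, the flow maps $\{D\ge0,\ L>\varepsilon\}$ into $\{D\ge0\}$
and multiplies its measure by at least $\exp(n^2\varepsilon^2/(4C))$. The reversed
flow does the same for $\{D\ge0,\ L<-\varepsilon\}$.
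\end{proof}

For $\tau\in\cl(\bF)$, let $\Phi^{\tau,i}_t$ be the cdf of
$A+D^{1/2}p_tD^{1/2}$, where $p_t$ is a projection of trace $t$ which is free from
$(A,B)$. The next two propositions show that these cdf and the Schwinger--Dyson
identities determine a law of finite entropy.

\begin{prop}\label{prop:pair}
Let $\tau,\tau'\in\cl(\bF)$ satisfy the Schwinger--Dyson identities. If
$\Phi^{\tau,i}=\Phi^{\tau',i}$, then $(x_{i-1},x_i)$ has the same law under
$\tau$ and $\tau'$.
\end{prop}

\begin{proof}
Suppose that $\tau=\tau'$ on the words in $A,D$ of length less than $k$. If $M$
has length $k-2$, every trace on the right of \eqref{eq:SD} involves at most
$k-1$ letters. So on words of length $k$, the difference $\tau-\tau'$ is unchanged
when two adjacent letters are exchanged. It therefore takes one value $\delta_l$
on all such words with $l$ letters $D$.

Expand the $k$-th moment of $A+D^{1/2}p_tD^{1/2}$. A term with $l\ge1$ projections
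is $\tau(p_ty_1\cdots p_ty_l)$, with $y_r=D^{1/2}A^{k_r}D^{1/2}$. By the formula
for mixed moments of free variables \cite[Lecture 14]{NiS}, it equals
$t^l\tau(y_1\cdots y_l)$ plus a universal polynomial in $t$ and in traces of
proper subproducts of the $y_r$. These subproducts give words in $A,D$ of length
less than $k$. Hence $\sum_l\binom kl\delta_l\,t^l=0$ for $0\le t\le1$, and all
the $\delta_l$ vanish.
\end{proof}

\begin{prop}\label{prop:markov}
Let $\tau\in\cl(\bF)$ satisfy the Schwinger--Dyson identities. Suppose that the
$\bF_i$ are continuous and that the increments $x_i-x_{i-1}$ have trivial kernel.
Then $\tau$ is a free Markov chain.
\end{prop}

We prove this in Section~\ref{sec:markov}.

\section{Maximum entropy interpolation between two marginals}\label{sec:interp}

Let $\Phi\in\ci(F,G)$ and $q(s,t)=\Phi_t^{-1}(s)$. The constraints on $\Phi$ say
that $q$ is non-decreasing on $(0,1)\times[0,1]$ in the two directions
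\[
e_1=(0,1),\qquad e_2=(1,-1).
\]
Likewise, an interlacing array is a function of $(l,k)$ which is non-decreasing in
these directions. A function that is monotone in two independent directions is
a.e.\ differentiable. Let $u,v\ge0$ be the derivatives of $q$ along $e_1,e_2$.
They are the densities of the absolutely continuous parts of the finite measures
$\partial_{e_1}q$ and $\partial_{e_2}q$. Put
\[
\sigma(u,v)=\log\Big(\frac{u+v}\pi\,\sin\frac{\pi u}{u+v}\Big),
\]
with $\sigma=-\infty$ if $uv=0$. Then
\begin{equation}\label{eq:sigma}
\log\min(u,v)+\log(2/\pi)\le\sigma(u,v)\le\log\min(u,v).
\end{equation}

\begin{lem}\label{lem:quant}
We have $\cs(\Phi)=\iint_{(0,1)^2}\sigma(u,v)\,ds\,dt$.
\end{lem}

\begin{proof}
A cdf is absolutely continuous if and only if its quantile function has an a.e.\
positive derivative, and $\partial_sq=u+v$. So both sides are $-\infty$ unless
a.e.\ $\Phi_t$ is absolutely continuous. In that case, $(s,t)\mapsto(q(s,t),t)$
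maps Lebesgue measure to $\rho\,dx\,dt$. Differentiating $\Phi_t(q(s,t))=s$ gives
$u+v=1/\rho$ and $u=j/\rho$ a.e.
\end{proof}

We say that a sequence of arrays converges to $\Phi$ if, for every $t$, the
empirical cdf of row $\lfloor nt\rfloor$ converges weakly to $\Phi_t$.

\begin{theo}\label{theo:vol}
Let $F\ge G$.
\begin{enumerate}
\item[(a)] Let $a,b$ be sequences of spectra converging to $F,G$, and let
$E_n\subset\cp(a,b)$ be non-empty Borel sets. There is $\Phi\in\ci(F,G)$, which is
a subsequential limit of arrays $y_n\in E_n$, such that
\[
\limsup_n n^{-2}\log|nE_n|\le1+\cs(\Phi).
\]
\item[(b)] If $F,G$ are continuous and $a,b$ are their standard spectra, then
\[
n^{-2}\log|n\cp(a,b)|\to1+\ca(F,G).
\]
\end{enumerate}
\end{theo}

The proof occupies Sections~\ref{sec:block}--\ref{sec:low}.

\begin{prop}\label{prop:unique}
If $\mathbb K(F,G)=+\infty$, then $\ca(F,G)=-\infty$. If $\mathbb K(F,G)$,
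$\Sigma(F)$ and $\Sigma(G)$ are finite, then $\ca(F,G)$ is finite and is attained
by exactly one interpolation.
\end{prop}

\begin{proof}
Lemma~\ref{lem:quant}, \eqref{eq:sigma} and Jensen's inequality in $t$ give
\[
\cs(\Phi)\le\iint\log u\le\int_0^1\log(G^{-1}-F^{-1}),
\]
which proves the first claim.

For the second, take the standard spectra. By Jensen's inequality,
$n^{-1}\sum_l\log(b_l-a_l)\ge-\mathbb K(F,G)$. Lemmas~\ref{lem:array} and
\ref{lem:lower} then bound $n^{-2}\log|n\cp(a,b)|$ from below. By
Theorem~\ref{theo:vol}, $\ca(F,G)$ is finite and is attained.

On $(0,\infty)\times(0,1)$, the integrand $g(\rho,j)$ of \eqref{eq:S} has
$\partial_\rho^2g=-1/\rho$ and Hessian determinant $\pi^2$, so it is strictly
concave. It is also continuous along every segment from an interior point to a
point with $\rho=0$. Hence midpoint concavity holds between any two points where
$g$ is finite, and it is strict when their values of $\rho$ differ. The average of
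two interpolations is an interpolation, so two maximizers have the same $\rho$
a.e. They then agree for a.e.\ $t$, and for all $t$ by continuity.
\end{proof}

\section{Maximum free entropy law with given marginals}\label{sec:main}

\begin{theo}\label{theo:main}
Let $d\ge2$ and let $\bF_1\ge\dots\ge\bF_d$ be compactly supported cdf.
\begin{enumerate}
\item[(a)] If some $\Sigma(\bF_i)=-\infty$, or if $\mathbb K(\bF)=+\infty$, then
$\chi=-\infty$ on $\cl(\bF)$.
\item[(b)] Otherwise, $\chi$ has a unique maximizer $\tau_\bF$ on $\cl(\bF)$, and
\eqref{eq:value} holds. The law $\tau_\bF$ is a free Markov chain and satisfies
the Schwinger--Dyson identities. For each $i$, $\Phi^{\tau_\bF,i}$ is the optimal
interpolation from $\bF_{i-1}$ to $\bF_i$.
\item[(c)] In case (b), let $\ba$ consist of the standard spectra of the $\bF_i$.
Then
\[
n^{-2}\log\P(X_1\le\dots\le X_d)\to\chi(\tau_\bF)-\sum_{i=1}^d\chi(x_i).
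\]
For every polynomial $P$ and $\varepsilon>0$ there is $c>0$ such that, for large
$n$,
\[
\P_\ba\big(|\tr P(X)-\tau_\bF(P)|\ge\varepsilon\big)\le e^{-cn^2}.
\]
\end{enumerate}
\end{theo}

\begin{proof}
If some $\Sigma(\bF_i)=-\infty$, subadditivity proves (a). So we assume that all
the $\Sigma(\bF_i)$ are finite. Put
\[
\kappa=\sum_{i=2}^d\big(\ca(\bF_{i-1},\bF_i)-\tfrac12\big),\qquad
\chi^*=dc_0+\tfrac12\Sigma(\bF_1)+\tfrac12\Sigma(\bF_d)+\kappa .
\]
By Proposition~\ref{prop:unique}, $\chi^*$ is finite if and only if
$\mathbb K(\bF)$ is. By \eqref{eq:mass} and Theorem~\ref{theo:vol}, spectra
converging to $\bF$ satisfy
\begin{equation}\label{eq:kappa}
\limsup_n n^{-2}\log\|\Q_\ba\|\le\kappa,
\end{equation}
and for the standard spectra $\kappa$ is the limit.

\emph{Step 1: $\chi\le\chi^*$ on $\cl(\bF)$.} Let $\tau\in\cl(\bF)$ with
$\chi(\tau)>-\infty$. Along a subsequence there are Borel sets $\Gamma_n$ of
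uniformly bounded tuples, whose laws converge to $\tau$ uniformly, such that
\begin{equation}\label{eq:micro}
\liminf_n\big(n^{-2}\log|\Gamma_n|+\tfrac d2\log n\big)\ge\chi(\tau).
\end{equation}

We can arrange that all these tuples are ordered. Fix $\varepsilon>0$ and a smooth
$\varphi:\R\to(0,\infty)$ with $\varphi'>0$ and $\varphi(x)=x+2\varepsilon$ for
$x\ge-\varepsilon$. Keep $X_1$ and replace each increment $D=X_i-X_{i-1}$ by
$\varphi(D)$. This map is injective. Its Jacobian is the product of the divided
differences of $\varphi$ over all pairs of eigenvalues of each increment. These
factors are bounded below by a positive constant. All but $o(n^2)$ of them equal
$1$, because only $o(n)$ eigenvalues lie below $-\varepsilon$. So
\eqref{eq:micro} is preserved. Moreover
$\tr\big((\varphi(D)-D)^2\big)\le4\varepsilon^2+o(1)$, so it suffices to let
$\varepsilon\to0$ slowly with $n$.

For ordered tuples, \eqref{eq:weyl} gives
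\[
|\Gamma_n|=w_n^d\int\Delta(a^1)\Delta(a^d)\,\Q_\ba(\Gamma_n)\,d\ba .
\]
The domain of integration has volume at most $e^{O(n)}$. Choose $\ba$ where the
integrand is at least its mean. These spectra converge to $\bF$, and
\eqref{eq:vdm} yields
\begin{equation}\label{eq:chiQ}
\chi(\tau)\le dc_0+\tfrac12\Sigma(\bF_1)+\tfrac12\Sigma(\bF_d)
+\liminf_n n^{-2}\log\Q_\ba(\Gamma_n)\le\chi^*.
\end{equation}
This completes the proof of (a). From now on $\chi^*$ is finite.

\emph{Step 2: at most one law has entropy $\chi^*$.} Suppose that
$\chi(\tau)=\chi^*$ and keep $\Gamma_n$ and $\ba$ from Step 1. By
\eqref{eq:kappa} and \eqref{eq:chiQ},
\begin{equation}\label{eq:heavy}
n^{-2}\log\Q_\ba(\Gamma_n)\to\kappa,\qquad \P_\ba(\Gamma_n)=e^{-o(n^2)} .
\end{equation}
Lemma~\ref{lem:SD} then shows that $\tau$ satisfies the Schwinger--Dyson
identities.

Fix $i$, and attach to $(X_{i-1},X_i)$ the random array of Lemma~\ref{lem:array}.
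A Haar projection is asymptotically free, in probability, from any bounded
deterministic sequence of tuples that converges in law \cite{V91,HP}. So for any
choice of $X\in\Gamma_n$, the array converges in probability to $\Phi^{\tau,i}$.
Hence there are sets $E_n\subset\cp(a^{i-1},a^i)$, shrinking to $\Phi^{\tau,i}$,
which contain the array with probability at least $1/2$ for every
$X\in\Gamma_n$. Under $\P_\ba$ the array is uniform, so
\[
\Q_\ba(\Gamma_n)\le2\gamma_n^{d-1}\,|E_n|\prod_{r\ne i}|\cp(a^{r-1},a^r)| .
\]
By Theorem~\ref{theo:vol}(a) and \eqref{eq:heavy},
$\cs(\Phi^{\tau,i})\ge\ca(\bF_{i-1},\bF_i)$. Thus $\Phi^{\tau,i}$ is the unique
optimal interpolation.

Proposition~\ref{prop:pair} now determines the law of each consecutive pair.
Since $\chi(\tau)$ is finite, the increments have no atoms, and
Proposition~\ref{prop:markov} shows that $\tau$ is a free Markov chain. So $\tau$
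is determined.

\emph{Step 3: existence and convergence.} Take the standard spectra. Since
$n^{-2}\log\|\Q_\ba\|\to\kappa$, we have
\begin{equation}\label{eq:prob}
n^{-2}\log\P(X_1\le\dots\le X_d)\to\chi^*-\sum_i\big(\Sigma(\bF_i)+c_0\big).
\end{equation}
Call a set $\mathcal O$ of laws \emph{heavy} if
$\limsup_n n^{-2}\log\P_\ba(\tau_X\in\mathcal O)=0$. By compactness, every closed
heavy set contains a law $\tau$ all of whose neighborhoods are heavy. This $\tau$
is a limit of laws of ordered matrices with spectra $\ba$, so $\tau\in\cl(\bF)$.

Keep the $U_i$ and add to each $a^i$ an arbitrary increasing vector in
$[0,1/n]^n$. This changes the law by $o(1)$ and does not decrease $\Delta(a^i)$.
The added vectors fill a volume $e^{-O(n\log n)}$. So \eqref{eq:weyl} and
\eqref{eq:prob} give $\chi(\tau)\ge\chi^*$.

The set of all laws is heavy. Hence a law of entropy $\chi^*$ exists, which proves
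(b). By Step 2, no closed set avoiding $\tau_\bF$ is heavy. Together with
\eqref{eq:prob}, this proves (c).
\end{proof}

\begin{rem}
The proof of Proposition~\ref{prop:pair} is a recursion on the degree. With the
free Markov property, it determines every mixed moment of $\tau_\bF$ from the
$d-1$ optimal interpolations.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{The volume of a block}\label{sec:block}
Call a function on a subset of $\Z^2$ \emph{monotone} if it is non-decreasing
along $e_1$ and $e_2$. For $m\ge3$, let
$\square=\{k_1e_1+k_2e_2;\ 0\le k_1,k_2\le m\}$. A \emph{block} is a translate of
$\square$. For $y$ monotone on a block, let $\psi(y)$ be the logarithm of the
volume, in $\R^{(m-1)^2}$, of the set of monotone functions with the same boundary
values. Write $\psi_m(u,v)$ for its value at the linear function $k_1u+k_2v$.

By the Brunn--Minkowski inequality, $\psi$ is concave. It does not decrease when a
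monotone function is added to $y$. Hence, if the increments of $y$ along $e_1$ and
$e_2$ lie in $[u_-,u_+]$ and $[v_-,v_+]$, then
\begin{equation}\label{eq:comp}
\psi_m(u_-,v_-)\le\psi(y)\le\psi_m(u_+,v_+).
\end{equation}
For $u,v>0$, the function $\psi_m$ is continuous, and
\begin{equation}\label{eq:hom}
\begin{split}
\psi_m(\lambda u,\lambda v)&=\psi_m(u,v)+(m-1)^2\log\lambda,\\
\psi_m(u,v)&\ge(m-1)^2\log\min(u,v).
\end{split}
\end{equation}
We use the known value of the surface tension \cite{Sun,JP}:
\begin{equation}\label{eq:ST}
\lim_{m\to\infty}m^{-2}\psi_m(u,v)=1+\sigma(u,v),\qquad u,v>0 .
\end{equation}

Here is how \eqref{eq:ST} follows from the entropy formula for lozenge tilings
\cite{CKP,Gor}. For positive integers $u,v$, let $N_m(u,v)$ count the
integer-valued monotone functions with these linear boundary values. That formula
states, with $w=1+u+v$ and $\ell(\theta)=-\int_0^\theta\log(2\sin)$, that
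\[
m^{-2}\log N_m(u,v)\to\frac w\pi
\Big(\ell\big(\tfrac\pi w\big)+\ell\big(\tfrac{\pi u}w\big)
+\ell\big(\tfrac{\pi v}w\big)\Big).
\]
Taking integer parts gives $e^{\psi_m(u,v)}\le N_m(u,v)$. Centering unit cubes at
the strictly monotone integer functions gives $e^{\psi_m(u,v)}\ge N_m(u-1,v-1)$.
At $(\lambda u,\lambda v)$, both limits equal $\log\lambda+1+\sigma(u,v)+o(1)$ as
the integer $\lambda\to\infty$. With \eqref{eq:hom} this gives \eqref{eq:ST} for
rational $u,v$, and \eqref{eq:comp} extends it to all $u,v$.

\subsection{Proof of Theorem~\ref{theo:vol}, case (a)}
Let all entries lie in $[-R,R]$, with $R\ge1$. The empirical cdf decreases by an
amount in $[0,1/n]$ from each row to the next. By the theorems of Helly and
Ascoli, the arrays are precompact for the supremum over $t$ of the $L^1$ distance
between cdf, and their limits belong to $\ci(F,G)$. Cut $E_n$ into a bounded
number of pieces of small diameter, keep the largest, and use a diagonal argument.
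Without changing the upper limit, we may thus assume that $E_n$ has positive volume
and shrinks to a single $\Phi$.

Let $Y$ be uniform on $nE_n$, so that its Shannon entropy is $\log|nE_n|$. As a
step function on the unit square, $\E Y/n$ converges to $q$ in $L^1$. Summing by
parts, we get for $r=1,2$ the vague convergence of positive measures on $(0,1)^2$:
\begin{equation}\label{eq:vague}
n^{-2}\sum_z\E\big[Y(z+e_r)-Y(z)\big]\,\delta_{z/n}\to\partial_{e_r}q .
\end{equation}

Tile the plane by closed cells $C$ with sides $\eta e_1,\eta e_2$, and keep those
contained in $(0,1)^2$. Let $Z_C$ be the set of $z\in\Z^2$ such that $z+\square$
lies in the interior of $nC$. Fix a residue class modulo $m\Z^2$ and consider the
blocks $z+\square$ with $z\in\bigcup_CZ_C$ in this class. Call \emph{skeleton} the
set of free sites that are interior to none of these blocks. For large $n$ it has
at most $\theta n^2$ sites, with $\theta=O(\eta+1/m)$.

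The $N_k$ skeleton entries in row $k$ are ordered, so they range over a volume at
most $(2Rn)^{N_k}/N_k!$. By concavity, the entropy of $Y$ on the skeleton is at
most $n^2\omega$, where $\omega=\theta\log(2eR/\theta)$. Given the skeleton, the
entropy inside a block is at most $\psi$. Averaging over the $m^2$ classes and
using the concavity of $\psi$, we get
\[
\log|nE_n|\le n^2\omega+m^{-2}\sum_C\sum_{z\in Z_C}\E\,\psi(Y|_{z+\square})
\le n^2\omega+m^{-2}\sum_C\#Z_C\;\psi(\bar y_C),
\]
where $\bar y_C$ is the average over $z\in Z_C$ of the functions $\E Y(z+\cdot)$ on
$\square$.

Put $u_C=\partial_{e_1}q(C)/|C|+\eta$ and $v_C=\partial_{e_2}q(C)/|C|+\eta$. We have
$\#Z_C\sim n^2|C|$ and $C$ is compact. So by \eqref{eq:vague}, for large $n$ all
the increments of $\bar y_C$ are at most $u_C$ and $v_C$ respectively. Apply
\eqref{eq:comp}, let $n\to\infty$, and then let $m\to\infty$ using \eqref{eq:ST}:
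\[
\limsup_n n^{-2}\log|nE_n|\le\sum_C|C|\big(1+\sigma(u_C,v_C)\big)
+O\big(\eta\log(1/\eta)\big).
\]
As $\eta\to0$, the step functions $(u_C,v_C)$ converge a.e.\ to $(u,v)$ by
Lebesgue's differentiation theorem, and they are bounded in $L^1$. By
\eqref{eq:sigma}, the positive parts of $\sigma(u_C,v_C)$ are uniformly
integrable. Fatou's lemma and Lemma~\ref{lem:quant} give the bound $1+\cs(\Phi)$.
\qed

\subsection{Proof of Theorem~\ref{theo:vol}, case (b)}\label{sec:low}
The upper bound follows from (a). For the lower bound, take $\Phi$ with
$\cs(\Phi)>-\infty$. By \eqref{eq:sigma}, $\log u$ and $\log v$ are integrable.
The array
\[
\bar y_l^k=n^2\int_{(l-1)/n}^{l/n}q(s,k/n)\,ds
\]
belongs to $n\cp(a,b)$. Its increment on an edge in direction $e_1$ is at least
the average of $u$ over the cell of area $n^{-2}$ swept out between the two
intervals of integration. The same holds for $e_2$ and $v$. Call this average the
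\emph{weight} of the edge. As step functions, the weights converge to $u$ and $v$
locally in $L^1$. By Jensen's inequality, the negative parts of their logarithms
are uniformly integrable.

Fix $m$ and take all blocks $z+\square$, $z\in m\Z^2$, contained in the array. Their
skeleton has $O(n^2/m)$ sites for large $n$. Let $w(z)$ be the least weight of an
edge at $z$. Move each skeleton entry of $\bar y$ by an arbitrary amount of size at
most $w(z)/m$. Every increment stays at least $1-2/m$ times its weight. Then refill
the interior of each block in any monotone way. Let $u_b,v_b$ be the least weights
in the two directions in a block $b$. By \eqref{eq:comp} and \eqref{eq:hom},
\[
\log|n\cp|\ge\sum_{z\in\text{skeleton}}\log\frac{2w(z)}m
+\sum_{\text{blocks}}\psi_m(u_b,v_b)+n^2\log\Big(1-\frac2m\Big).
\]

By uniform integrability, the first sum is at least $-\varepsilon_mn^2$ for large
$n$, where $\varepsilon_m\to0$ as $m\to\infty$. For fixed $m$, the step functions
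$(u_b,v_b)$ converge in measure to $(u,v)$. By \eqref{eq:hom}, the negative parts
of $\psi_m(u_b,v_b)$ are uniformly integrable. Fatou's lemma gives
\[
\liminf_n n^{-2}\log|n\cp|\ge\iint m^{-2}\psi_m(u,v)
-\varepsilon_m+\log(1-2/m).
\]
The integrand is at least $-|\log\min(u,v)|$. Letting $m\to\infty$, Fatou's lemma
and \eqref{eq:ST} give the lower bound $1+\cs(\Phi)$. \qed

\subsection{Proof of Proposition~\ref{prop:markov}}\label{sec:markov}
Fix $i$ and keep the notation $A,B,D$. Let $\cq=W^*(x_1,\dots,x_{i-1})$ and
$\cb=W^*(A)$, and let $\mu$ be the distribution of $A$. Trace-preserving conditional
expectations are written $E_\cb$, and so on. Put
$\cq^\circ=\{q\in\cq;\ E_\cb(q)=0\}$. By Kaplansky's density theorem,
\eqref{eq:SD} holds for all words $M$ in $D$ and elements of $\cq$.

Left and right multiplication by $A$ are commuting self-adjoint operators on
$L^2(\tau)$. So for each bounded $Y$ there is a finite complex measure on $\R^2$
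which integrates $f(x)g(x')$ to $\tau(f(A)Dg(A)Y)$. Its restriction to the
diagonal is obtained by replacing $D$ with its projection $Z$ on the commutant of
$A$. By the mean ergodic theorem, $Z$ is the $L^2$ limit of
\[
Z_T=\frac1T\int_0^Te^{\ii sA}De^{-\ii sA}\,ds .
\]
In particular $Z\ge0$ and $Z\in W^*(A,D)$.

\begin{lem}\label{lem:Z}
We have $Z\in\cb$.
\end{lem}

\begin{proof}
Write the commutative algebra $\cc=W^*(A,Z)$ as $L^\infty(\Omega,\lambda)$, where
$\lambda$ is the joint distribution of $(A,Z)$. Let $x$ be the function on $\Omega$
corresponding to $A$. We claim that, for $f,g\in\cc$,
\begin{equation}\label{eq:fg}
\tau(fDg[A,D])=\tau(Df)\tau(BgD)-\tau(DfB)\tau(gD).
\end{equation}
This says that $Z$ behaves as a constant in \eqref{eq:SD}, a phenomenon familiar for
closable derivations \cite{Pet}.

It suffices to treat monomials $f,g$ in $A,Z$. Replace $Z$ by $Z_T$ and apply
\eqref{eq:SD}. A letter $D$ inside some $Z_T$ contributes terms of the form
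\[
\frac1T\int_0^T\tau(Y_Te^{\ii sA})\,\tau(e^{-\ii sA}Y_T')\,ds,
\]
where $Y_T,Y_T'$ are bounded and converge in $L^2$. For fixed $Y$, the function
$\tau(Ye^{\ii sA})$ is the Fourier transform of a measure without atoms. By
Wiener's lemma, these terms tend to $0$. This proves \eqref{eq:fg}.

We have $E_\cc(D)=Z$. If a projection $e\in\cc$ has $eZ=0$, then $\tau(eD)=0$ and
so $De=0$. As $D$ has trivial kernel, $Z>0$ a.e. Put $r=x+E_\cc(D^2)/Z$, so that
$E_\cc(DB)=E_\cc(BD)=Zr$. Let $\nu$ be the positive measure on $\Omega^2$ defined
by $\int f\otimes g\,d\nu=\tau(fDgD)$. With primes for the second variable,
\eqref{eq:fg} says that
\begin{equation}\label{eq:prod}
(x'-x)\,d\nu=ZZ'\,(r'-r)\,d\lambda\,d\lambda' .
\end{equation}
Since $\nu\ge0$, we get $(x'-x)(r'-r)\ge0$ a.e. As $x$ has no atoms, $r$ is a.e.\ a
non-decreasing function of $x$.

The first marginal of $\nu$ is $E_\cc(D^2)\,\lambda$, and the set $\{x=x'\}$
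contributes $Z^2\lambda$ to it. The rest is given by \eqref{eq:prod}. Dividing by
$Z$, we obtain
\[
r-x=Z+\int Z'\,\frac{r'-r}{x'-x}\,d\lambda' .
\]
Both $r-x$ and the integral are functions of $x$. Hence so is $Z$.
\end{proof}

Let $\tau'$ be the trace on the free product of $\cq$ and $W^*(A,D)$ with
amalgamation over $\cb$. We must show that $\Lambda=\tau-\tau'$ vanishes on all
words in $D$ and $\cq$.

First, $\tau'$ also satisfies \eqref{eq:SD}. Indeed, every word is a linear
combination of products $M=W_0q_1W_1\cdots q_lW_l$, where $q_r\in\cq^\circ$, the
$W_r$ are polynomials in $D$ and $\cb$, and $E_\cb(W_r)=0$ for $0<r<l$. If $l=0$,
then $L_{\tau'}(DMD)=L_\tau(DMD)=0$. If $l\ge1$, every term of $L_{\tau'}(DMD)$ has
a factor $\tau'(Yq_rW_r\cdots q_{r'}Y')$ with $r\le r'$ and $Y,Y'\in W^*(A,D)$.
Such a factor vanishes by freeness with amalgamation.

We now prove $\Lambda(q_1Dq_2D\cdots q_kD)=0$, for $q_r\in\cq$, by induction on $k$.
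This is clear if all the $q_r$ lie in $\cb$. By linearity and cyclicity, we may
therefore assume that $q_1\in\cq^\circ$.

Let $k=1$. By \eqref{eq:SD}, $\tau(q[A,D])=0$ for all $q\in\cq$. So
$\tau(q_1e^{\ii sA}De^{-\ii sA})$ does not depend on $s$, and Lemma~\ref{lem:Z} gives
\begin{equation}\label{eq:one}
\tau(q_1D)=\tau(q_1Z)=0=\tau'(q_1D).
\end{equation}

Let $k\ge2$. For $f,g\in\cb$, define finite complex measures $h$ on $\R^2$ and
$\alpha,\beta$ on $\R$ by
\begin{align*}
\int f\otimes g\,dh&=\Lambda(q_1f\,D\,gq_2\,D\,q_3D\cdots q_kD),\\
\int f\,d\alpha&=\Lambda(q_1f\,D^2\,q_3D\cdots q_kD),\qquad
\int g\,d\beta=\tau(Dgq_2).
\end{align*}
Apply \eqref{eq:SD} to $M=gq_2D\cdots q_kDq_1f$ under $\tau$ and $\tau'$, and
subtract. By induction, the traces with fewer than $k$ letters $D$ agree. Only two
traces on the right have $k$ such letters. One is $\tau(DM'D)$ for $M''=q_1f$, and
its coefficient $\tau(q_1fD)$ vanishes by \eqref{eq:one}. The other is
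$\tau(DM''D)$ for $M'=gq_2$, with coefficient $\tau(Dgq_2)$. Therefore
\begin{equation}\label{eq:h}
(x-x')\,h(dx,dx')=\alpha(dx)\,\beta(dx').
\end{equation}

The measure $\alpha$ is absolutely continuous with respect to $\mu$ and does not
depend on $q_2$. Take $q_2=1$ for a moment. Then $\beta=Z\mu$ is positive, has no
atoms, and is equivalent to $\mu$. Since $h$ is finite, \eqref{eq:h} gives
\[
\iint\frac{|\alpha|(dx)\,\beta(dx')}{|x-x'|}<\infty .
\]
Where the integral over $x'$ is finite, we have
$\beta([x-\varepsilon,x+\varepsilon])=o(\varepsilon)$. By the differentiation
theorem for measures, this happens only on a $\beta$-null set. Hence $\alpha=0$.

So for every $q_2$, the measure $h$ is carried by the diagonal. Its total mass is
therefore obtained by replacing the first $D$ with $Z$, under both $\tau$ and
$\tau'$. Since $Z\in\cb$,
\[
\Lambda(q_1Dq_2D\cdots q_kD)=\Lambda\big((q_1Zq_2)D\cdots q_kD\big)=0
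\]
by the induction hypothesis. \qed

\section{Overview of the notations}\label{sec:over}
\begin{itemize}
\item[-] $\cl(\bF)$: laws of ordered operators with marginals $\bF$.
\item[-] $\chi$, $\Sigma$, $c_0$: free entropy, logarithmic energy, and their
difference for one variable.
\item[-] $\mathbb K(\bF)$: integral of the absolute logarithms of the quantile gaps.
\item[-] $\ci(F,G)$, $\cs$, $\ca(F,G)$: interpolations, their entropy and its
supremum, see \eqref{eq:S}.
\item[-] $\cp(a,b)$: interlacing arrays from $a$ to $b$.
\item[-] $\P_\ba$, $\Q_\ba$: distribution of ordered matrices with spectra $\ba$, and
its weighted version.
\item[-] $\Phi^{\tau,i}$: interpolation attached to $(x_{i-1},x_i)$.
\item[-] $\sigma$, $\psi_m$: surface tension and log-volume of a block.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AMZ} S.~Arnold, I.~Molchanov and J.~F. Ziegel. Bivariate distributions
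with ordered marginals. \emph{J. Multivariate Anal.} 177, 2020. arXiv:1902.04299.

\bibitem{BGH} S.~Belinschi, A.~Guionnet and J.~Huang. Large deviation principles
via spherical integrals. \emph{Probab. Math. Phys.} 3, 2022.

\bibitem{BDDF} C.~Butucea, J.-F. Delmas, A.~Dutfoy and R.~Fischer. Maximum entropy
distribution of order statistics with given marginals. \emph{Bernoulli} 24, 2018.
arXiv:1509.02019.

\bibitem{CKP} H.~Cohn, R.~Kenyon and J.~Propp. A variational principle for domino
tilings. \emph{J. Amer. Math. Soc.} 14, 2001.

\bibitem{CGM} B.~Collins, A.~Guionnet and E.~Maurel-Segala. Asymptotics of unitary
and orthogonal matrix integrals. \emph{Adv. Math.} 222, 2009.

\bibitem{EO} B.~Eynard and N.~Orantin. Mixed correlation functions in the 2-matrix
model, and the Bethe ansatz. \emph{J. High Energy Phys.}, 2005.

\bibitem{FZ} P.~J. Forrester and J.~Zhang. Co-rank 1 projections and the randomised
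Horn problem. arXiv:1905.05314.

\bibitem{Gor} V.~Gorin. \emph{Lectures on random lozenge tilings}. Cambridge
University Press, 2021.

\bibitem{Gui} A.~Guionnet. First order asymptotics of matrix integrals; a rigorous
approach towards the understanding of matrix models. \emph{Comm. Math. Phys.} 244,
2004.

\bibitem{GM} A.~Guionnet and M.~Ma\"ida. Large deviations for the largest eigenvalue
of the sum of two random matrices. \emph{Electron. J. Probab.} 25, 2020.

\bibitem{GS} A.~Guionnet and D.~Shlyakhtenko. Free diffusions and matrix models with
strictly convex interaction. \emph{Geom. Funct. Anal.} 18, 2009.

\bibitem{GZ} A.~Guionnet and O.~Zeitouni. Large deviations asymptotics for spherical
integrals. \emph{J. Funct. Anal.} 188, 2002.

\bibitem{HP} F.~Hiai and D.~Petz. \emph{The semicircle law, free random variables
and entropy}. American Mathematical Society, 2000.

\bibitem{JLS} D.~Jekel, W.~Li and D.~Shlyakhtenko. Tracial smooth functions of
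non-commuting variables and the free Wasserstein manifold. \emph{Dissertationes
Math.} 580, 2022.

\bibitem{JP} S.~G.~G. Johnston and J.~Prochno. The macroscopic shape of
Gelfand--Tsetlin patterns and free probability. Preprint, 2024.

\bibitem{NS} H.~Narayanan and S.~Sheffield. Large deviations for random hives and the
spectrum of the sum of two random matrices. \emph{Ann. Probab.} 52, 2024.

\bibitem{NiS} A.~Nica and R.~Speicher. \emph{Lectures on the combinatorics of free
probability}. Cambridge University Press, 2006.

\bibitem{Pet} J.~Peterson. $L^2$-rigidity in von Neumann algebras. \emph{Invent.
Math.} 175, 2009.

\bibitem{ST} D.~Shlyakhtenko and T.~Tao. Fractional free convolution powers.
\emph{Indiana Univ. Math. J.} 71, 2022.

\bibitem{Sun} W.~Sun. Dimer model, bead and standard Young tableaux: finite cases and
limit shapes. Preprint, 2018.

\bibitem{V91} D.~Voiculescu. Limit laws for random matrices and free products.
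\emph{Invent. Math.} 104, 1991.

\bibitem{V94} D.~Voiculescu. The analogues of entropy and of Fisher's information
measure in free probability theory, II. \emph{Invent. Math.} 118, 1994.

\bibitem{V99} D.~Voiculescu. The analogues of entropy and of Fisher's information
measure in free probability theory, VI: liberation and mutual free information.
\emph{Adv. Math.} 146, 1999.

\end{thebibliography}

\end{document}
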